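\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Online Identification of Mixed Linear Regression under Arbitrary Switching: Global Convergence and the Exact Sample Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixed linear regression (MLR), a hidden label decides which of $K$ unknown linear sub-models produces each sample. The global convergence theory of online expectation-maximization covers two sub-models whose labels are independent of the regressors. This paper allows any $K$, and labels that depend arbitrarily on the current regressor and on the past, as they do in piecewise linear and switched systems. For Gaussian regressors in dimension $d$, we identify the sample size at which efficient identification becomes possible: it is $d^{\max\{1,(K-1)/2\}}$, up to logarithmic factors. A one-pass, polynomial-time algorithm converges globally, and from this sample size on its error is within logarithmic factors of the error attainable with known labels. Below this sample size, statistical query algorithms and low-degree tests fail on an open set of sub-model configurations, although nearly linearly many samples suffice for an exponential-time estimator. Thus a computational gap opens exactly at four sub-models. The gap disappears for every $K$ if each sub-model has probability bounded below at every regressor.
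\end{abstract}

\begin{IEEEkeywords}
Mixed linear regression, arbitrary switching, online identification, global convergence, sample complexity, data clustering
\end{IEEEkeywords}

\section{Introduction}
Mixed linear regression (MLR) represents an input-output relation by a few linear sub-models, one of which is selected for each sample by an unobserved label. The model goes back to switching regressions \cite{quandt} and is a standard description of heterogeneous populations. In control, the same equation describes switched and piecewise affine systems \cite{paoletti}. There the label is seldom drawn independently. It is set by the state, or by a supervisor that reacts to past outputs, and the rule that sets it is usually unknown. One would therefore like to identify the sub-models without modeling this rule.

Fitting an MLR to arbitrary data is NP-hard \cite{yi,lauer}, and three families of methods are used under statistical assumptions. The expectation-maximization (EM) method is cheap and easily made recursive, but it optimizes a non-concave likelihood. Moment methods \cite{li,dk} converge globally, using formulas that rest on the independence of labels and regressors. The algebraic method \cite{vidal03,vidal08} removes the labels by multiplying the $K$ residuals, and it can be corrected for noise \cite{hojjatinia}. It tolerates any switching rule. However, it estimates about $d^K$ free coefficients, where $d$ is the dimension of the regressor, and so it needs at least that many samples.

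For independent labels the theory is well developed. Kwon et al.\ \cite{kwon} proved global convergence of EM for two opposite sub-models. Li and Liang \cite{li} obtained a sample size nearly linear in $d$ for every fixed $K$, and the joint law of the data can now be learned in time polynomial in both $d$ and $K$ \cite{poly}. Liu, Liu and Guo \cite{source} established global convergence of online EM for two sub-models and dependent rotation-invariant regressors. They later weakened the excitation condition in the symmetric unbalanced case \cite{followup}. Their algorithm for the symmetric model has a notable feature: its update is even in the output, so the law of the labels never enters. Their asymmetric algorithm, in contrast, needs balanced independent labels.

Labels that depend on the regressor appear in the theory of Gaussian multi-index models. Continuous piecewise linear functions of a few projections can be learned in a time whose exponent in $d$ does not depend on the number of pieces \cite{ckm}. For a fixed link and independent samples, the efficient sample size is governed by the first nonvanishing conditional Hermite moments \cite{damian24,damian25}; robust algorithms are given in \cite{dikz}.

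These results leave three questions open. Firstly, does the insensitivity to the labels found in \cite{source} extend to general sub-models without the cost of the algebraic method? Secondly, if there is a cost, how does it grow with $K$? Thirdly, can the best cost be attained online when the switching rule depends on all $d$ coordinates and on the past? Such data are neither independent nor of multi-index form.

We answer these questions as follows.
\begin{itemize}
\item We construct a one-pass algorithm that converges globally for any $K$ and any switching rule that keeps using all sub-models. After about $d^{\max\{1,(K-1)/2\}}$ samples, its error at time $k$ is $\sqrt{d/k}$, both up to logarithmic factors. Its clustering decisions agree asymptotically with those based on the true parameters.
\item We prove that this exponent is optimal for statistical query algorithms and for low-degree tests. Hence no statistical query algorithm has a cost of the form $f(K)\,\mathrm{poly}(d)$, even for deterministic piecewise linear models with Gaussian regressors.
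\item We show that the exponent is one for every $K$ when each sub-model has probability bounded below at every regressor. This includes unbalanced asymmetric MLRs with time-varying weights.
\end{itemize}

Several of our tools come from earlier work. The product of residuals and its noise correction are from \cite{vidal03,hojjatinia}. Enlarging a subspace by conditional moments is the strategy of \cite{ckm,dikz,damian25}. The contraction of an odd-order tensor with itself is used in \cite{hss,bm}, Gaussian cloning in \cite{bbh}, and quadrature in the lower bounds of \cite{dks}. The new ingredients are the bound $\max\{2,K-1\}$ on the order of the moments needed, its sharpness, and a tensor estimate that keeps the optimal exponent when the labels react to past data.

Section II formulates the problem and Section III describes the algorithms. The results are stated in Section IV and proved in Section V. Section VI concludes.

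\section{Problem Formulation}
\subsection{Basic Notations}
The transpose of $A$ is $A^\tau$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\otimes$ for the tensor (Kronecker) product. The closed unit ball of $\R^d$ is $\B$, and $[K]=\{1,\dots,K\}$. An $\eta$-net of the unit ball of a subspace $V$ is always taken inside that ball, with at most $(3/\eta)^{\dim V}$ points.

The Wick product $H(v_1,\dots,v_j;\phi)$ is the coefficient of $t_1\cdots t_j$ in $\exp(v^\tau\phi-\|v\|^2/2)$, where $v=\sum_l t_lv_l$. It is a polynomial in the numbers $v_l^\tau\phi$ and $v_l^\tau v_{l'}$, equal to $\prod_l v_l^\tau\phi$ plus terms of lower degree in $\phi$. For $j\ge1$ it has mean zero when $\phi\sim\N(0,I_d)$.

\subsection{Problem Statement}
The data are generated by
\begin{equation}\label{model}
y_{k+1}=\beta_{z_k}^{*\tau}\phi_k+w_{k+1},\qquad k\ge1,
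\end{equation}
where $\phi_k\in\R^d$ and $y_{k+1}\in\R$ are observed, the label $z_k\in[K]$ is hidden, and $\beta^*=(\beta_1^*,\dots,\beta_K^*)$ is unknown. Let $\F_k$ contain everything that happens before $\phi_k$ is drawn, including past labels and past random choices of the algorithm. Put $\E_k=\E[\,\cdot\,|\F_k]$.

The order of the sub-models cannot be identified, so we measure the error by
\[
\dist(\beta,\beta^*)=\min_{\pi}\max_{i\in[K]}\|\beta_{\pi(i)}-\beta_i^*\|,
\]
where $\pi$ ranges over permutations. We seek $\F_k$-measurable estimates $\hat\beta_k$ that converge to $\beta^*$ whatever the switching rule. We also ask how long an efficient algorithm must wait, as a function of $d$, before its estimates become accurate.

\section{Online Identification Algorithms}
The algorithm first finds a subspace of bounded dimension that nearly contains all sub-models. It then locates them roughly in this subspace, and finally refines them in $\R^d$.

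\subsection{Noise Compensation}
For a polynomial $f$ in $y$, whose coefficients may depend on $\phi$, put
\[
f^\sharp=\sum_{l\ge0}\frac{(-\sigma^2/2)^l}{l!}\,\partial_y^{2l}f .
\]
This operation inverts Gaussian smoothing:
\begin{equation}\label{sharp}
\E f^\sharp(\bar y+w)=f(\bar y),\qquad w\sim\N(0,\sigma^2).
\end{equation}
For $\beta\in\B^K$ we use the loss
\[
\ell(\beta;\phi,y)=\Big[\prod_{i=1}^K(y-\beta_i^\tau\phi)^2\Big]^\sharp .
\]

\subsection{Online Extraction of Directions}
Let $h_k$ be a scalar statistic of the $k$-th sample. We look for directions in which $h_k$ is correlated with Wick products of a given order $j$. Draw fresh independent $e_k^1,\dots,e_k^j\sim\N(0,I_d)$, let $\bar e_k$ be their average, and set
\begin{equation}\label{clone}
\xi_k^l=j^{-1/2}\phi_k+e_k^l-\bar e_k,\qquad X_k=h_k\,\xi_k^1\otimes\cdots\otimes\xi_k^j .
\end{equation}

An odd-order tensor has no square unfolding. If $j=2r+1\ge3$, we view a tensor $A$ of order $j$ as $d$ matrices $A_1,\dots,A_d$ of size $d^r\times d^r$, indexed by its last factor. For two such tensors we define the $d^{2r}\times d^{2r}$ matrix
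\[
A\odot B=\sum_{a=1}^d A_a\otimes B_a .
\]

\begin{algorithm}[H]
\caption{Extraction of directions of order $j$ from an epoch of $m$ samples}\label{alg1}
\begin{algorithmic}[1]
\STATE Start from $S_0=0$, $U_0=0$. For $k=1,\dots,m$, update $S_k=S_{k-1}+X_k$. If $j\ge3$ is odd, also update $U_k=U_{k-1}+S_{k-1}\odot X_k$.
\STATE If $j=1$ or $j$ is even, let $M$ be $S_m/m$, written as a $d^{\lceil j/2\rceil}\times d^{\lfloor j/2\rfloor}$ matrix. Otherwise let $M=2U_m/m^2$.
\STATE Take the $R_1$ leading left singular vectors of $M$. Write each as a matrix with $d$ rows, indexed by the first tensor factor.
\STATE Output the $R_2$ leading left singular vectors of each of these matrices. (If fewer singular vectors exist, take all of them.)
\end{algorithmic}
\end{algorithm}

\subsection{Online Algorithm for the General MLR Problem}
Algorithm \ref{alg2} is one round on $n$ consecutive samples. It has an order $\kappa\ge2$ and design constants $q,T,R_1,R_2,\eta,\varepsilon,\gamma,C_1$, none of which depends on $d$ or $n$.

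\begin{algorithm}[H]
\caption{One round of online identification}\label{alg2}
\begin{algorithmic}[1]
\STATE Set $V=\{0\}$, $m=\lfloor n/(2T+2)\rfloor$ and $J=\lceil C_1\log n\rceil$.
\STATE \textbf{Search.} Repeat the following for $T$ epochs of $m$ samples. For every $j\le\kappa$, all $\hat a_1,\dots,\hat a_K$ in an $\eta$-net of $V\cap\B$, and all exponents with $q_0+\dots+q_K\le q$, run Algorithm \ref{alg1} in parallel with
\[
h_k=\big[y_{k+1}^{q_0}\big]^\sharp\prod\nolimits_{i=1}^K(\hat a_i^\tau\phi_k)^{q_i}.
\]
At the end of the epoch, replace $V$ by the span of $V$ and all output vectors.
\STATE \textbf{Coarse fit.} During one more epoch, accumulate $\ell(\beta;\phi_k,y_{k+1})$ for every $K$-tuple $\beta$ from an $\varepsilon$-net of $V\cap\B$. Keep a minimizer $\beta$.
\STATE \textbf{Refinement.} For each of $J$ batches of $\lfloor n/(2J)\rfloor$ samples, subtract from $\beta$ the batch average of $\gamma\nabla_\beta\ell(\beta;\phi_k,y_{k+1})$, and project the result onto $\B^K$. Output the last $\beta$.
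\end{algorithmic}
\end{algorithm}

Rounds of lengths $n_0,2n_0,4n_0,\dots$ are run in succession. The estimate $\hat\beta_k$ is the output of the last completed round, and it is zero during the first round. Each sample is read once. The algorithm stores $O(d^{2\kappa-2})$ numbers and uses $d^{O(\kappa)}$ arithmetic operations per sample. For $\kappa=2$, both the memory and the average work per sample are $O(d^2)$, as in recursive least squares.

\section{Main Results}
\subsection{Performance of Algorithm \ref{alg2}}
\begin{assumption}\label{a1}
There is $\alpha>0$ such that $\Pp(z_k=i\,|\,\F_k)\ge\alpha$ for all $i$ and $k$.
\end{assumption}
\begin{assumption}\label{a2}
Given $(\F_k,\phi_k,z_k)$, the noise $w_{k+1}$ has law $\N(0,\sigma^2)$, where $\sigma>0$.
\end{assumption}
\begin{assumption}\label{a3}
Given $\F_k$, the regressor $\phi_k$ has law $\N(0,I_d)$.
\end{assumption}
\begin{assumption}\label{a4}
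$\beta^*\in\B^K$, and $\|\beta_i^*-\beta_l^*\|\ge\Delta>0$ for $i\ne l$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} only asks that every sub-model stay in use. The label may be determined by an arbitrary partition of $\R^d$ into sets of Gaussian measure at least $\alpha$. The partition may be chosen anew at each step by an opponent who knows $\beta^*$ and the state of the algorithm.
\end{remark}

We also consider a stronger condition. It holds, for example, when the labels satisfy Assumption \ref{a1} and are conditionally independent of the current regressor.

\textit{Assumption \ref{a1}$'$:} $\Pp(z_k=i\,|\,\F_k,\phi_k)\ge\alpha$ for all $i$ and $k$.

The numbers $K,\alpha,\Delta,\sigma$ are known. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on them and may change from line to line.

\subsubsection{Convergence of Algorithm \ref{alg2}}
\begin{theorem}\label{t1}
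Let Assumptions \ref{a1}--\ref{a4} hold and put $\kappa=\max\{2,K-1\}$. The design constants can be chosen so that, with
\[
n_0=\big\lceil C\,d^{\kappa/2}\log^C(2d)\big\rceil,
\]
we have for every $d\ge2$ and every $k>n_0$,
\begin{equation}\label{rate}
\Pp\Big(\dist(\hat\beta_k,\beta^*)>C\sqrt{d\log^Ck\,/\,k}\Big)\le k^{-2}.
\end{equation}
In particular, $\dist(\hat\beta_k,\beta^*)\to0$ almost surely. Under Assumption \ref{a1}$'$, the same holds with $\kappa=2$ for every $K$.
\end{theorem}

\begin{remark}
Even with observed labels, the minimax error is of order $\sqrt{d/k}$. So hidden switching costs only logarithmic factors after time $n_0$. The constants come from a compactness argument and from nets in spaces of bounded dimension. They are not explicit and may be very large: the theorem concerns the dependence on $d$ and $k$.
\end{remark}

The next result covers dependent rotation-invariant regressors. It includes stable Gaussian autoregressions whose stationary covariance is known and has been normalized to $I_d$. It also allows periodic switching.

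\begin{corollary}\label{cor}
Let $\nu$ be $\N(0,I_d)$ or a rotation-invariant law supported in $\{\|x\|\ge\sqrt d/L\}$, where $L$ is a known positive integer. Replace Assumptions \ref{a1} and \ref{a3} by
\[
\frac1L\sum_{t=k}^{k+L-1}\Pp(z_t=i\,|\,\F_k)\ge\alpha,\qquad
\E\big\|\Pp(\phi_{k+t}\in\cdot\,|\,\F_k)-\nu\big\|_{TV}\le Ld\,e^{-t/L}\quad(t\ge0).
\]
Then, after private subsampling and rescaling of the data, Theorem \ref{t1} holds with $\kappa=\max\{2,K-1\}$ and constants that also depend on $L$.
\end{corollary}

\subsubsection{Clustering Performance of Algorithm \ref{alg2}}
Order the components of $\hat\beta_k$ so that they attain $\dist(\hat\beta_k,\beta^*)$. Compare the two decisions
\[
\mathcal I_k=\arg\min_i|y_{k+1}-\hat\beta_{k,i}^\tau\phi_k|,\qquad
\mathcal I_k^*=\arg\min_i|y_{k+1}-\beta_i^{*\tau}\phi_k| .
\]
\begin{theorem}\label{t2}
In either setting of Theorem \ref{t1}, for all $n\ge1$,
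\[
\sum_{k=1}^n\Pp(\mathcal I_k\ne\mathcal I_k^*)\le C\big(d^{\kappa/2}+\sqrt{dn}\big)\log^C(2dn).
\]
\end{theorem}

\subsection{Optimality of the Sample Exponent}
For $K\le3$ the exponent of $d$ in $n_0$ is one, which is already necessary for a single linear regression. For larger $K$ the data still contain enough information after nearly $d$ samples.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1}--\ref{a4}, an estimator with running time exponential in $d$ satisfies (\ref{rate}) for all $k\ge Cd\log^C(2d)$.
\end{proposition}

Any obstruction must therefore be computational. We use two standard restricted models of computation. A statistical query algorithm with sample parameter $n$ \cite{feldman} adaptively chooses functions $f(\phi,y)\in[0,1]$. For each of them it receives some number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\E f$, which is the accuracy of an average of $n$ samples. A low-degree test \cite{kwb} is a polynomial statistic of the data.

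\begin{theorem}\label{t3}
Let $K\ge3$, $\kappa=K-1$ and $\sigma>0$. There is a nonempty open set of tuples $b=(b_1,\dots,b_\kappa)\in(\R^\kappa)^\kappa$, each of which admits a switching rule $\pi=(\pi_1,\dots,\pi_K)$ on $\R^\kappa$ with the following properties. For $W\in\R^{d\times\kappa}$ with orthonormal columns, let $P_W$ be the law of one sample $(\phi,y)$ of (\ref{model}) when
\[
\beta_i^*=Wb_i\ \ (i<K),\qquad\beta_K^*=0,\qquad\Pp(z=i\,|\,\phi)=\pi_i(W^\tau\phi).
\]
Independent samples of this kind satisfy Assumptions \ref{a1}--\ref{a4}, with $\alpha,\Delta$ independent of $d$ and $W$. With $c,C$ depending only on $b$ and $\sigma$:

(i) For every randomized algorithm making at most $Q\ge1$ statistical queries with sample parameter $n$, there are a $W$ and valid answers for which its output $\beta$ satisfies
\[
\Pp\big(\dist(\beta,\beta^*)\le c\big)\le CnQ\exp\big(-c\,d\,n^{-2/\kappa}\big).
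\]
This also holds for a deterministic rule with finitely many polyhedral cells, which may depend on $n$.

(ii) Under $\E_1$, let $W$ be uniformly distributed and draw $n$ independent samples from $P_W$. Under $\E_0$, let regressors and outputs have the same marginal laws but all be independent. Let $F$ be a statistic that is square integrable under $\E_0$ and is a polynomial of degree at most $D$ in the regressors, with arbitrary dependence on the outputs. If $n(D/d)^{\kappa/2}\le c$, then
\[
(\E_1F-\E_0F)^2\le Cn(D/d)^{\kappa/2}\operatorname{Var}_0F .
\]
\end{theorem}

\begin{remark}
By (i), success with probability $1/2$ using polynomially many queries forces $n$ to be at least of order $(d/\log d)^{(K-1)/2}$. If $n\le d^{(K-1)/2-\epsilon}$, then $\exp(d^{\Omega(1)})$ queries are needed. By (ii), at such sample sizes no test of polylogarithmic degree separates the data from data whose outputs ignore the regressors. Both bounds match Theorem \ref{t1}. They do not exclude every polynomial-time algorithm.
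\end{remark}

\begin{remark}
The hard configurations form an open set, so they include affinely independent sub-models. The choice $\beta_K^*=0$ is only a normalization, since a known common vector can be added to all sub-models.
\end{remark}

\section{Proofs of the Main Results}
\subsection{Proof of Theorem \ref{t1}}
Fix a round of length $n\ge\max\{d,8\}$. For a random variable $X\ge0$ and a number $a$, write $X\preceq a$ if $(\E X^p)^{1/p}\le Cp^Ca$ for all $p\ge\log n$. Such bounds will be uniform in the time index. They can be added by Minkowski's inequality and multiplied by the Cauchy--Schwarz inequality. Taking $p=4\log n$ in Markov's inequality gives
\begin{equation}\label{tail}
X\preceq a\quad\Longrightarrow\quad\Pp(X>Ca\log^Cn)\le n^{-4}.
\end{equation}

We use Gaussian hypercontractivity \cite[Ch.~5]{janson}: a vector-valued polynomial $F$ of bounded degree in Gaussian variables satisfies $(\E\|F\|^p)^{1/p}\le Cp^C(\E\|F\|^2)^{1/2}$ for $p\ge2$, with constants independent of the dimensions. We also use the following martingale inequality.

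\begin{lemma}[\cite{jx,randri}]\label{ros}
Let $W_1,\dots,W_m$, $m\le n$, be random matrices with at most $n^C$ rows and columns. Let $W_k$ be $\mathcal G_{k+1}$-measurable for a filtration $\{\mathcal G_k\}$. Suppose that $\|W_k\|\preceq b$ and
\[
\Big\|\sum_k\E[W_kW_k^\tau|\mathcal G_k]\Big\|+\Big\|\sum_k\E[W_k^\tau W_k|\mathcal G_k]\Big\|\preceq a^2 .
\]
Then $\|\sum_k(W_k-\E[W_k|\mathcal G_k])\|\preceq a+b$.
\end{lemma}

This is the noncommutative Burkholder--Rosenthal inequality in the Schatten $p$-norm, whose constant is $O(p)$. For $p\ge\log n$ that norm is comparable to the operator norm and $m^{1/p}\le e$. Centering does not increase the conditional second moments.

Call a law of $(\phi,z)$ \emph{admissible} if $\phi\sim\N(0,I_d)$ and $\Pp(z=i)\ge\alpha$ for all $i$. Call it \emph{strongly admissible} if moreover $\Pp(z=i|\phi)\ge\alpha$. Write $\bar y=\beta_z^{*\tau}\phi$ for the noise-free output. The next lemma limits what a switching rule can conceal.

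\begin{lemma}\label{structure}
For each $\varepsilon>0$ there are $q$ and $\delta\in(0,1)$, depending only on $\varepsilon,K,\alpha$, with the following property. Let $V\subset\R^d$ be a subspace, write $\beta_i^*=a_i+b_i$ with $a_i\in V$ and $b_i\perp V$, and suppose $\max_i\|b_i\|\ge\varepsilon$. For every admissible law there are a monomial $f$ of degree at most $q$ and indices $i_1,\dots,i_j$, with $1\le j\le\max\{2,K-1\}$, such that
\[
\big|\E\big[f(\bar y,a_1^\tau\phi,\dots,a_K^\tau\phi)\,H(b_{i_1},\dots,b_{i_j};\phi)\big]\big|\ge\delta .
\]
For strongly admissible laws one can take $j\le2$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa$ be the asserted bound on $j$. Suppose the claim fails along a sequence of examples, in arbitrary dimensions, with $q\to\infty$ and $\delta\to0$. Put $s_i=a_i^\tau\phi$ and $g_i=b_i^\tau\phi$. The vectors $s,g\in\R^K$ are independent centered Gaussians whose coordinates have variance at most one, and $\bar y=s_z+g_z$.

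Along a subsequence, the law of $(s,g,z)$ converges, together with all its moments. In the limit, $s$ and $g\sim\N(0,\Gamma)$ are independent Gaussians, $\max_i\Gamma_{ii}\ge\varepsilon^2$, and $\Pp(z=i)\ge\alpha$. In the strongly admissible case, the inequality $\Pp(z=i|s,g)\ge\alpha$ also passes to the limit, as one sees by testing against bounded continuous nonnegative functions.

Each Wick product $H$ in the statement is a fixed polynomial in $g$ and $\Gamma$. Hence, in the limit, $\E[f(\bar y,s)H]=0$ for every polynomial $f$. Since $(\bar y,s)$ has Gaussian tails, the Fourier transform of the signed measure $\E[H;(\bar y,s)\in\cdot\,]$ is entire, and so it vanishes. Thus $\E[H|\bar y,s]=0$. Induction on the degree gives
\begin{equation}\label{match}
\E[p(g)\,|\,\bar y,s]=\E p(g)\quad\text{for every polynomial $p$ of degree at most $\kappa$.}
\end{equation}

We first use degree two. We have $\min_i(\bar y-s_i)^2\le g_z^2\le\|g\|^2$, and the left side is a function of $(\bar y,s)$. By (\ref{match}) it is at most $\E\|g\|^2\le K$. Therefore
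\begin{equation}\label{bounded}
|g_z|\le\sqrt K+2\|s\|\quad\text{a.s.}
\end{equation}
Let $I=\{i:\Gamma_{ii}>0\}$, which is nonempty. In the strongly admissible case, for $i\in I$ the event $\{z=i,\ |g_i|>\sqrt K+2\|s\|\}$ has positive probability. This contradicts (\ref{bounded}) and settles that case.

In the general case, suppose first that $I=[K]$. The support of $g$ is a linear subspace contained in no coordinate hyperplane, so it contains points at which $\min_i|g_i|$ is arbitrarily large. This again contradicts (\ref{bounded}). Hence $|I|\le K-1\le\kappa$.

Now $g_i=0$ for $i\notin I$, so the left side of the identity $\prod_{i=1}^K(\bar y-s_i-g_i)=0$ has degree at most $\kappa$ in $g$. By (\ref{match}),
\[
\Phi(\bar y,s)=0\ \text{ a.s.},\qquad\text{where }\ \Phi(y,x)=\E\prod_{i=1}^K(y-x_i-g_i)\ \text{ for } y\in\R,\ x\in\R^K .
\]
For each $x$, the polynomial $\Phi(\cdot,x)$ is monic and has at most $K$ roots. For $i\in I$, the variable $g_i$ has a density and is independent of $s$. Thus
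\[
\Pp(z=i)\le\Pp\big(\Phi(s_i+g_i,s)=0\big)=0,
\]
a contradiction.
\end{IEEEproof}

Next we show that Algorithm \ref{alg1} finds such correlations. The difficulty is that the conditional means of $X_k$ are chosen by the switching rule, and may be aligned with the sampling errors of earlier steps.

\begin{lemma}\label{extract}
Let Assumption \ref{a3} hold, let $\delta\in(0,1)$ and $j\le\kappa$, and suppose $(\E_k|h_k|^p)^{1/p}\le C_0p^{C_0}$ for $p\ge2$. Put $\mu_k=\E_kX_k$. There are $R_1,R_2,c_1,C>0$, depending only on $\delta,C_0,\kappa$, such that the following holds with probability at least $1-Cn^{-4}$ whenever $Cd^{\kappa/2}\log^Cn\le m\le n$. For all $v_1,\dots,v_j\in\B$ with
\begin{equation}\label{signal}
\Big|\frac1m\sum_{k=1}^m\langle\mu_k,v_1\otimes\cdots\otimes v_j\rangle\Big|\ge\delta,
\end{equation}
some output $u$ of Algorithm \ref{alg1} satisfies $|u^\tau v_1|\ge c_1$.
\end{lemma}

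\begin{IEEEproof}
A covariance calculation shows that, given $\F_k$, the vectors $\xi_k^1,\dots,\xi_k^j$ are independent with law $\N(0,I_d)$. The entries of their tensor product are therefore orthonormal, and Bessel's inequality gives $\|\mu_k\|_F\le C$. Put
\[
Y_k=X_k-\mu_k,\qquad Z_k=\sum_{l\le k}Y_l,\qquad\theta=d^{\kappa/2}/m\le1 .
\]
We first prove that, with the stated probability,
\begin{equation}\label{goal}
M=G+N,\quad\|G\|_F\le C,\quad\|N\|\le\delta^2/8,\quad\text{and}\quad\|M^\tau(v_1\otimes v')\|\ge\delta^2/2,
\end{equation}
where the last inequality holds, for some $v'$ of norm at most one, whenever (\ref{signal}) does.

\textbf{Case 1: $j=1$ or $j$ even.} As a matrix, $X_k$ has rank at most one and at most $d^{\kappa/2}$ rows and columns. By H\"older's inequality and hypercontractivity, $\|X_k\|\preceq d^{\kappa/2}$, and both $\E_kX_kX_k^\tau$ and $\E_kX_k^\tau X_k$ have norm at most $Cd^{\kappa/2}$. Lemma \ref{ros} gives $\|Z_m\|/m\preceq\sqrt\theta$. By (\ref{tail}), we obtain (\ref{goal}) with $N=Z_m/m$.

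\textbf{Case 2: $j=2r+1\ge3$.} Put $D=d^r$, so that $d$ and $D\sqrt d$ are at most $\theta m$. Dropping the time index, the slices of $X_k$ are $h\,\zeta_a\,\psi\psi'^\tau$, where
\[
\psi=\xi^1\otimes\cdots\otimes\xi^r,\qquad\psi'=\xi^{r+1}\otimes\cdots\otimes\xi^{2r},\qquad\zeta=\xi^j .
\]
For a tensor $A$ and $x,x'\in\R^D$, let $A[x,x']=(x^\tau A_ax')_{a\le d}\in\R^d$. Define
\[
\|A\|_\vee=\sup_{\|x\|,\|x'\|\le1}\|A[x,x']\|,\qquad
\|A\|_\flat^2=\max\Big\{\Big\|\sum_aA_aA_a^\tau\Big\|,\Big\|\sum_aA_a^\tau A_a\Big\|\Big\}.
\]
Both norms are at most $\|A\|_F$. We need three facts:
\begin{align}
(x\otimes x)^\tau(A\odot B)(x'\otimes x')&=A[x,x']^\tau B[x,x'],\label{f1}\\
\|A\odot B\|_F&\le\|A\|_F\|B\|_F,\label{f2}\\
\|A\odot B\|&\le\|A\|_\vee\|B\|_F.\label{f3}
\end{align}
The first two are immediate. For (\ref{f3}), write two unit vectors of $\R^D\otimes\R^D$ in their singular value decompositions $\sum_i\lambda_ix_i\otimes u_i$ and $\sum_l\lambda'_lx'_l\otimes u'_l$. The bilinear form of $A\odot B$ at these vectors is
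\[
\sum_{i,l,a}\lambda_i\lambda'_l\,(x_i^\tau A_ax'_l)(u_i^\tau B_au'_l)
\le\Big(\sum_{i,l}\lambda_i^2\lambda_l'^2\,\|A[x_i,x'_l]\|^2\Big)^{1/2}\|B\|_F\le\|A\|_\vee\|B\|_F .
\]

\emph{(a) Unfoldings.} The norm $\|\cdot\|_\flat$ is the larger of the operator norms of two $D\times dD$ unfoldings. For $X_k$, each unfolding has norm $\preceq D\sqrt d$ and conditional second moments of norm at most $CdD$. Since $D\le m$, Lemma \ref{ros} gives
\[
\|Z_k\|_\flat+\|S_k\|_\flat\preceq\Lambda:=m+\sqrt{mdD}.
\]

\emph{(b) Off-diagonal terms.} Let $A$ be $S_{k-1}$ or $Z_{k-1}$; both are $\F_k$-measurable. Then
\[
A\odot X_k=h\,A(\zeta)\otimes\psi\psi'^\tau,\qquad A(\zeta)=\sum_a\zeta_aA_a .
\]
Lemma \ref{ros}, applied to the sum over $a$, gives $\|A(\zeta)\|\preceq\Lambda$. Hence $\|A\odot X_k\|\preceq\Lambda D$. For a unit vector $u$,
\[
\E_k\|(A(\zeta)\otimes\psi)^\tau u\|^2=u^\tau\Big(\sum_aA_aA_a^\tau\otimes I_D\Big)u\le\|A\|_\flat^2 .
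\]
H\"older's inequality and hypercontractivity then give $\E_k\|(A\odot X_k)^\tau u\|^2\le CD\|A\|_\flat^2$. The same holds without the transpose. By Lemma \ref{ros}, for $k\le m$,
\begin{equation}\label{off}
\Big\|\sum_{l\le k}S_{l-1}\odot Y_l\Big\|+\Big\|\sum_{l\le k}Z_{l-1}\odot Y_l\Big\|\preceq\Lambda\sqrt{mD}=m\sqrt{mD}+mD\sqrt d\le2m^2\sqrt\theta .
\end{equation}

\emph{(c) Diagonal terms.} Let $\Xi=\sup_{\|x\|,\|x'\|\le1}\sum_{k\le m}\|X_k[x,x']\|^2$. Then $\Xi\le\|\sum_kW_k\|$, where
\[
W_k=h^2\|\zeta\|^2(\psi\otimes\psi')(\psi\otimes\psi')^\tau .
\]
The vector $\psi\otimes\psi'$ has identity covariance. Hence $\|\E_kW_k\|\le Cd$, $\|\E_kW_k^2\|\le Cd^2D^2$ and $\|W_k\|\preceq dD^2$. By Lemma \ref{ros},
\begin{equation}\label{diag}
\Xi\preceq dm+dD^2\le2m^2\theta .
\end{equation}
Expand $\|Z_k[x,x']\|^2$ and use (\ref{f1}), (\ref{off}) and (\ref{diag}). This gives
\begin{equation}\label{inj}
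\|Z_k\|_\vee^2\le2\Big\|\sum_{l\le k}Z_{l-1}\odot Y_l\Big\|+2\Xi+Cm\preceq m^2\sqrt\theta .
\end{equation}

\emph{(d) Decomposition of $M$.} We have
\[
U_m=\sum_{l<k}\mu_l\odot\mu_k+\sum_kZ_{k-1}\odot\mu_k+\sum_kS_{k-1}\odot Y_k .
\]
By (\ref{f2}), the first sum has Frobenius norm at most $Cm^2$. By (\ref{f3}) and (\ref{inj}), the second has operator norm $\preceq m^2\theta^{1/4}$, however $\mu_k$ depends on $Z_{k-1}$. The third is bounded in (\ref{off}). Thus $M=G+N$ with $\|G\|_F\le C$ and $\|N\|\preceq\theta^{1/4}$.

If (\ref{signal}) holds, take $x=v_1\otimes\cdots\otimes v_r$ and $x'=v_{r+1}\otimes\cdots\otimes v_{2r}$. Then $\|S_m[x,x']\|\ge m\delta-\|Z_m\|_\vee$, and by (\ref{f1}),
\[
(x\otimes x)^\tau M(x'\otimes x')\ge\big(\|S_m[x,x']\|^2-\Xi\big)/m^2 .
\]
Now (\ref{goal}) follows by applying (\ref{tail}) to $\|N\|$, $\Xi$ and $\|Z_m\|_\vee$.

\textbf{The two singular value decompositions.} Suppose $\|x\|\le1$, $\|A^\tau x\|\ge a$, and the $(R+1)$-th singular value of a matrix $A$ is at most $a/2$. Summing over its $R$ leading left singular vectors gives $a^2\le\|A\|^2\sum_u(u^\tau x)^2+a^2/4$. So one of them satisfies
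\begin{equation}\label{svd}
|u^\tau x|\ge a/(2\|A\|\sqrt R).
\end{equation}

By (\ref{goal}), $\|M\|\le C$, and the $(R_1+1)$-th singular value of $M$ is at most $C/\sqrt{R_1}+\delta^2/8$. This is at most $\delta^2/4$ for a large constant $R_1$. Thus one of the selected vectors satisfies $|u^\tau(v_1\otimes v')|\ge c_2$, for a constant $c_2>0$.

Written as a matrix $A$ with $d$ rows, this vector satisfies $\|A\|_F=1$ and $\|A^\tau v_1\|\ge c_2$. A second use of (\ref{svd}), with $R_2=\lceil4/c_2^2\rceil$, completes the proof.
\end{IEEEproof}

The last lemma, proved in the Appendix, describes the mean loss. On $\B^K$ we use the Euclidean norm of $\R^{Kd}$.

\begin{lemma}\label{loss}
For an admissible law, let $\mathcal L(\beta)=\E\prod_i(\bar y-\beta_i^\tau\phi)^2$. There are $c,C,\varepsilon_0>0$, depending only on $K,\alpha,\Delta$, such that for $\beta\in\B^K$,
\[
c\max_i\min_l\|\beta_i^*-\beta_l\|^{2K}\le\mathcal L(\beta)\le C\|\beta-\beta^*\|^2 .
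\]
Moreover, $\nabla\mathcal L(\beta^*)=0$, and $cI\le\nabla^2\mathcal L(\beta)\le CI$ when $\|\beta-\beta^*\|\le\varepsilon_0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{t1}]
The \emph{mean law} of an epoch or batch is the average, over its steps, of the conditional laws of $(\phi_k,z_k)$ given $\F_k$. It is random, but it is always admissible, and it is strongly admissible under Assumption \ref{a1}$'$. Lemmas \ref{structure} and \ref{loss} therefore apply to it on every sample path. The constant $\varepsilon$ will be fixed in Step 2, using Lemma \ref{loss} only.

\textbf{Step 1: The search nearly captures all sub-models.}
Take $q,\delta$ from Lemma \ref{structure}. Since $|y_{k+1}|\le\sum_i|\beta_i^{*\tau}\phi_k|+|w_{k+1}|$, all statistics $h_k$ satisfy the moment condition of Lemma \ref{extract}, with $C_0$ independent of $d$ and $V$.

By (\ref{clone}), with $v=\sum_lt_lv_l$,
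\[
\E\Big[\exp\sum_l\big(t_lv_l^\tau\xi_k^l-t_l^2\|v_l\|^2/2\big)\,\Big|\,\phi_k\Big]=\exp\big(v^\tau\phi_k/\sqrt j-\|v\|^2/(2j)\big).
\]
Comparing the coefficients of $t_1\cdots t_j$ gives
\begin{equation}\label{pair}
\langle\mu_k,v_1\otimes\cdots\otimes v_j\rangle=j^{-j/2}\,\E_k[h_kH(v_1,\dots,v_j;\phi_k)].
\end{equation}

Suppose that some $\beta_i^*$ has distance at least $\varepsilon$ from $V$ at the start of an epoch. Apply Lemma \ref{structure} to the mean law of that epoch. Replacing each $a_i$ in $f$ by a nearest net point $\hat a_i$ changes the expectation by at most $C\eta$, where $C$ depends only on $q$ and $K$. Choose $\eta$ so that this is at most $\delta/2$.

By (\ref{sharp}) and (\ref{pair}), one copy of Algorithm \ref{alg1} then satisfies (\ref{signal}), with $v_l=b_{i_l}$ and threshold $\kappa^{-\kappa/2}\delta/2$. On the event of Lemma \ref{extract}, it outputs a unit vector $u$ with $|u^\tau b_{i_1}|\ge c_1$. The squared distance from $\beta_{i_1}^*$ to $V$ therefore falls by at least $c_1^2$, and $c_1$ does not depend on $\dim V$.

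The sum of the $K$ squared distances starts at most at $K$ and never increases. Take $T>K/c_1^2$. The dimension of $V$ and the number of copies are bounded by constants, by induction over the $T$ epochs. So, with probability at least $1-Cn^{-4}$, every $\beta_i^*$ is within $\varepsilon$ of $V$ when the search ends.

\textbf{Step 2: The coarse fit is close to $\beta^*$.}
Let $\mathcal L$ be the loss for the mean law of the next epoch. By (\ref{sharp}), Lemma \ref{ros} and (\ref{tail}), with probability at least $1-Cn^{-4}$ the average of $\ell$ is within $\varepsilon^2$ of $\mathcal L$ at all the boundedly many net tuples. One of these tuples is within $2\varepsilon$ of $\beta^*$ in each component.

By Lemma \ref{loss}, the minimizer thus satisfies $\mathcal L(\beta)\le C\varepsilon^2$ and
\[
\max_i\min_l\|\beta_i^*-\beta_l\|\le C'\varepsilon^{1/K},
\]
where $C'$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that $C'\varepsilon^{1/K}<\min\{\Delta/2,\varepsilon_0/\sqrt K\}$. Distinct sub-models are then matched to distinct components. After relabeling, $\|\beta-\beta^*\|\le\varepsilon_0$.

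\textbf{Step 3: The refinement contracts.}
Condition on the start of a batch, and let $\mathcal L$ be the loss for its mean law. By (\ref{sharp}), the batch gradient equals $\nabla\mathcal L(\beta)$ plus an average of martingale differences. A single gradient has norm $\preceq\sqrt d$ and conditional second moment at most $Cd$. By Lemma \ref{ros} and (\ref{tail}), this average has norm at most $r_n=C\sqrt{d\log^Cn/n}$, except with probability $n^{-4}$.

Let $\gamma$ be the reciprocal of the upper Hessian bound in Lemma \ref{loss}. Projection onto $\B^K$ does not increase the distance to $\beta^*$. So, if $\|\beta-\beta^*\|\le\varepsilon_0$, the next iterate $\beta^+$ satisfies
\[
\|\beta^+-\beta^*\|\le(1-c\gamma)\|\beta-\beta^*\|+\gamma r_n .
\]
For $n\ge n_0$ we have $r_n\le c\varepsilon_0$, so the iterates stay within $\varepsilon_0$ of $\beta^*$. For large $C_1$, the error after $J$ batches is at most $\varepsilon_0/n+r_n/c$.

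\textbf{Step 4: Convergence of $\{\hat\beta_k\}$.}
With a large enough constant in $n_0$, every $n\ge n_0$ meets the sample requirements above, and the round fails with probability at most $(C+J)n^{-4}\le n^{-3}$. At time $k>n_0$, the last completed round has length between $k/4$ and $k$. This proves (\ref{rate}). Almost sure convergence follows from the Borel--Cantelli lemma.
\end{IEEEproof}

\subsection{Proofs of Theorem \ref{t2} and Proposition \ref{prop}}
\begin{IEEEproof}[Proof of Theorem \ref{t2}]
Put $r_i=y_{k+1}-\beta_i^{*\tau}\phi_k$, $\tilde\beta_i=\hat\beta_{k,i}-\beta_i^*$ and $e=\max_i|\tilde\beta_i^\tau\phi_k|$. If the two decisions differ, then $\big||r_i|-|r_l|\big|\le2e$ for some $i\ne l$. Hence $|r_i+r_l|\le2e$ or $|r_i-r_l|\le2e$.

Given $(\F_k,\phi_k,z_k)$, the variable $r_i+r_l$ is Gaussian with variance $4\sigma^2$. So the first event has probability at most $C\E_ke\le C\dist(\hat\beta_k,\beta^*)$, given $\F_k$.

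On the second event there is an index $i'$ for which the two numbers $(\beta_i^*-\beta_l^*\pm2\tilde\beta_{i'})^\tau\phi_k$ have a nonpositive product. If $\|\tilde\beta_{i'}\|\le\Delta/4$, the probability of this is the angle between the two vectors divided by $\pi$. It is therefore at most $C\|\tilde\beta_{i'}\|/\Delta$, a bound that is trivial for larger $\|\tilde\beta_{i'}\|$.

Thus $\Pp(\mathcal I_k\ne\mathcal I_k^*)\le C\,\E\dist(\hat\beta_k,\beta^*)$. Bound the first $n_0$ probabilities by one, and use (\ref{rate}) for the others.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Omit the search and run the coarse fit with $V=\R^d$, clipping $\ell$ to $[-C/\varepsilon^2,C/\varepsilon^2]$. Since $\E_k\ell^2\le C$, clipping changes its conditional mean by at most $\varepsilon^2$. There are at most $(3/\varepsilon)^{Kd}$ tuples. By the Azuma--Hoeffding inequality and a union bound, all their clipped averages are within $2\varepsilon^2$ of $\mathcal L$, except with probability $e^{Cd-cm}$. Steps 2--4 above now apply as soon as $n\ge Cd\log^C(2d)$.
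\end{IEEEproof}

\subsection{Proof of Theorem \ref{t3}}
\textbf{Step 1: A switching rule that hides all moments of order below $\kappa$.}
Let $\xi\sim\N(0,I_\kappa)$. Let $\mathbf m(x)$ be the vector of all monomials of degree less than $\kappa$ in $x\in\R^\kappa$, and put $\mathbf m^*=\E\mathbf m(\xi)$.

The Gauss--Hermite rule with $\kappa$ nodes has positive weights. After a small shift, we obtain distinct nonzero nodes $t_1,\dots,t_\kappa$ and positive weights $\omega_i$ that integrate polynomials of degree less than $\kappa$ exactly against $\N(0,1)$. Let $\mathbf e_1$ be the first coordinate vector, and put
\[
u_0=\min_i|t_i|/2,\qquad b_i^0=u_0\mathbf e_1/t_i,\qquad\Pi_i=\{x:b_i^{0\tau}x=u_0\}=\{x:x_1=t_i\}.
\]
The measure $\sum_i\omega_i\delta_{t_i}\otimes\N(0,I_{\kappa-1})$ has moment vector $\mathbf m^*$ and support $\Pi=\bigcup_i\Pi_i$.

A nonzero polynomial of degree less than $\kappa$ cannot vanish on $\Pi$. If it is nonnegative on $\Pi$, its Gaussian mean is therefore positive. By the separation theorem, $\mathbf m^*$ lies in the interior of the convex cone generated by $\mathbf m(\Pi)$. Consequently
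\[
\mathbf m^*=\sum_l\gamma_l\,\mathbf m(x_l)
\]
for finitely many $x_l\in\Pi$, where all $\gamma_l>0$ and the vectors $\mathbf m(x_l)$ span the whole space. Let $\Pi_{i(l)}$ be the hyperplane containing $x_l$. The spanning property forces every $\Pi_i$ to contain some $x_l$.

Now let $b$ be near $b^0$ and let $u$ range over a short interval $\mathcal U$ around $u_0$. Let $\nu_{l,u}$ be the uniform law on a ball of small fixed radius in the hyperplane $\{b_{i(l)}^\tau x=u\}$, centered at the projection of $x_l$. Its moment vector is close to $\mathbf m(x_l)$. By the spanning property, there are positive continuous weights $\gamma_l(u)$ with
\begin{equation}\label{quad}
\sum_l\gamma_l(u)\int\mathbf m\,d\nu_{l,u}=\mathbf m^*,\qquad u\in\mathcal U .
\end{equation}
This holds for all $b$ in an open neighborhood of $b^0$, on which the $b_i$ are distinct, nonzero and of norm less than one.

For $i\le\kappa$, the measure $\int_{\mathcal U}\sum_{l:i(l)=i}\gamma_l(u)\nu_{l,u}\,du$ is nonzero and has a bounded, compactly supported Lebesgue density. Let $\pi_i$ be $\vartheta$ times its density with respect to $\N(0,I_\kappa)$, where $\vartheta>0$ is so small that $\sum_{i\le\kappa}\pi_i\le1/2$. Put $\pi_K=1-\sum_{i\le\kappa}\pi_i$ and $b_K=0$. All labels have positive probability, so Assumptions \ref{a1}--\ref{a4} hold.

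Let $\bar y=b_z^\tau\xi$, let $f$ be bounded, and let $p$ be a polynomial of degree less than $\kappa$ with $\E p(\xi)=0$. By (\ref{quad}),
\[
\E[f(\bar y)p(\xi);z\ne K]=\vartheta\int_{\mathcal U}f(u)\sum_l\gamma_l(u)\Big(\int p\,d\nu_{l,u}\Big)du=0 .
\]
Taking $f=1$ shows that $\E[p(\xi);z=K]=0$ as well, and $\bar y=0$ on $\{z=K\}$. Hence $\E[p(\xi)|\bar y]=0$. Since the noise is independent,
\begin{equation}\label{hidden}
\E[p(\xi)\,|\,y]=0 .
\end{equation}

\textbf{Step 2: Correlations of the likelihood ratios.}
Let $P_0$ be the product of the two marginals of $P_W$; it does not depend on $W$. With $\varphi$ denoting densities of the output,
\[
\Lambda_W:=\frac{dP_W}{dP_0}=\frac{\varphi(y\,|\,\xi=W^\tau\phi)}{\varphi(y)} .
\]
The variable $\bar y$ is bounded by a constant $B$, and it vanishes with probability at least $1/2$. So $\varphi(y)$ is at least half the $\N(0,\sigma^2)$ density. By convexity,
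\[
\E_0\Lambda_W^2\le\chi:=2e^{B^2/\sigma^2}.
\]

Let $\Lambda_{W,j}$ be the component of $\Lambda_W$ of Hermite degree $j$ in $\phi$, and put $\lambda_j=\E_0\Lambda_{W,j}^2$. Then $\Lambda_{W,0}=1$ and $\sum_j\lambda_j\le\chi$. By (\ref{hidden}), $\lambda_j=0$ for $1\le j<\kappa$. The correlation between Hermite polynomials of degree $j$ in $W^\tau\phi$ and in $W'^\tau\phi$ is given by the $j$-th tensor power of $W^\tau W'$ \cite[Ch.~4]{janson}. Hence
\begin{equation}\label{corr}
|\E_0\Lambda_{W,j}\Lambda_{W',j}|\le\lambda_j\|W^\tau W'\|^j .
\end{equation}
If $W,W'$ are independent and uniform, each entry of $W^\tau W'$ has the law of a coordinate of a uniform unit vector. Therefore
\begin{equation}\label{overlap}
\Pp(\|W^\tau W'\|>\rho)\le2\kappa^2e^{-d\rho^2/(2\kappa^2)},\qquad\E\|W^\tau W'\|^l\le(Cl/d)^{l/2}.
\end{equation}

\textbf{Step 3: Proof of (i).}
We use the counting argument of \cite{feldman}. Put $\rho=\frac12(4\chi n)^{-1/\kappa}$. By (\ref{overlap}) and a union bound, there is a family $\mathcal W$ of at least $c\exp(c\,d\,n^{-2/\kappa})$ matrices with $\|W^\tau W'\|\le\rho$ for distinct members. For such members, (\ref{corr}) gives
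\begin{equation}\label{pairwise}
|\E_0(\Lambda_W-1)(\Lambda_{W'}-1)|\le\sum_{1\le j<\kappa}\lambda_j+\chi\rho^\kappa\le\frac1{4n}.
\end{equation}

Fix a query $f$, with mean $p_0$ under $P_0$ and mean $p$ under $P_W$. If $p_0$ is not a valid answer for $P_W$, then
\[
\operatorname{Var}_0f\le p_0(1-p_0)\le p(1-p)+|p-p_0|<2n(p-p_0)^2 .
\]
Suppose this happens for $N$ members of $\mathcal W$, with the same sign of $p-p_0$. The Cauchy--Schwarz inequality and (\ref{pairwise}) give
\[
\frac{N^2}{2n}\le\E_0\Big(\sum(\Lambda_W-1)\Big)^2\le N\chi+\frac{N^2}{4n},
\]
where the sum is over these members. So $N\le4n\chi$, and $p_0$ is a valid answer for all but $8n\chi$ members.

Let the answer be $p_0$ whenever this is valid. Fix the random seed of the algorithm, and consider its run on the answers $p_0$. This is its actual run for all but $8n\chi Q$ members of $\mathcal W$. Since $\rho\le1/2$, the vectors $Wb_1$ are at least $\|b_1\|$ apart. The output of this run therefore has error at most $\|b_1\|/4$ for at most $K$ members. Averaging over the seed and over $\mathcal W$, some $W$ has success probability at most $(8n\chi Q+K)/|\mathcal W|$, as claimed.

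To obtain a deterministic rule, cover the supports of $\pi_1,\dots,\pi_\kappa$ by finitely many small grid cubes. Cut each cube into $K$ slabs whose Gaussian masses equal the integrals of the $\pi_i$ over that cube. Use label $i$ on the $i$-th slab and label $K$ outside the cubes.

The label probabilities are unchanged and $\bar y$ stays bounded, so one $\chi$ serves for all fine grids. As the mesh tends to zero, the law of $(\xi,z)$ converges to the original one. Each $\lambda_j$ is a finite sum of integrals
\[
\int\frac{\big(\E[p(\xi)\varphi(y|\xi)]\big)^2}{\varphi(y)}\,dy ,
\]
where $p$ is a Hermite polynomial of degree $j$. For $1\le j<\kappa$, the integrand tends to zero pointwise and is at most $C\exp(C|y|-y^2/(2\sigma^2))$. Thus $\sum_{1\le j<\kappa}\lambda_j\le1/(8n)$ for a fine enough grid. Since $\chi\rho^\kappa\le1/(16n)$, inequality (\ref{pairwise}) still holds, and so does the rest of the argument.

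\textbf{Step 4: Proof of (ii).}
The likelihood ratio of the $n$ samples is the average over $W$ of a product of $n$ copies of $\Lambda_W$. Its component of Hermite degree zero in the regressors is $1$. Let $a_l$ be the coefficient of $x^l$ in $(1+\sum_{j\ge\kappa}\lambda_jx^j)^n$. By (\ref{corr}), the component of degree $l$ has squared norm at most $a_l\,\E\|W^\tau W'\|^l$.

We have $a_l=0$ for $1\le l<\kappa$. Evaluating the series at $x=(\chi n)^{-1/\kappa}$ gives $a_l\le e(\chi n)^{l/\kappa}$. By the Cauchy--Schwarz inequality and (\ref{overlap}),
\[
(\E_1F-\E_0F)^2\le e\operatorname{Var}_0F\sum_{l=\kappa}^D\Big[(\chi n)^{1/\kappa}\sqrt{CD/d}\Big]^l .
\]
If $n(D/d)^{\kappa/2}$ is small enough, the bracket is at most $1/2$. The sum is then at most twice its first term, which proves (ii). \hfill$\blacksquare$

\section{Conclusion}
We have studied the online identification of $K$ linear sub-models when the hidden label may depend on the current regressor and on the entire past. A one-pass algorithm converges globally and, up to logarithmic factors, reaches the error of labeled regression after $d^{\max\{1,(K-1)/2\}}$ samples. Statistical query algorithms and low-degree tests cannot improve this exponent. In these models of computation, identification from nearly linearly many samples under every switching rule is therefore possible for up to three sub-models and for no more.

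Several problems remain. It would be useful to have explicit constants, and to find an EM-type recursion with the same guarantee for two or three sub-models. The exponent is also undetermined when the regressor contains past outputs, so that it is no longer rotation-invariant.

\appendices
\section{}
\begin{IEEEproof}[Proof of Lemma \ref{loss}]
A standard Gaussian variable has modulus at most $t$ with probability at most $t$. Take $t=\alpha/(2K)$. For any $u_1,\dots,u_K$, the event that $z=i$ and $|u_l^\tau\phi|\ge t\|u_l\|$ for all $l$ has probability at least $\alpha/2$. Hence
\begin{equation}\label{anti}
\E\Big[\prod_{l=1}^K(u_l^\tau\phi)^2;z=i\Big]\ge\frac\alpha2\Big(\frac{\alpha}{2K}\Big)^{2K}\prod_{l=1}^K\|u_l\|^2 .
\end{equation}
The choice $u_l=\beta_i^*-\beta_l$ gives the lower bound on $\mathcal L$.

A derivative of $\mathcal L$ of order at most three, in unit directions, is a sum of boundedly many expectations of products of linear forms in $\phi$. The coefficient vectors of these forms have bounded norm, and the expectations are restricted to the events $\{z=i\}$. By H\"older's inequality, these derivatives are bounded on $\B^K$, independently of $d$.

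Since $\mathcal L\ge0$ on $\R^{Kd}$ and $\mathcal L(\beta^*)=0$, the gradient vanishes at $\beta^*$. The upper bounds follow. Finally, by (\ref{anti}) and Assumption \ref{a4}, for $u=(u_1,\dots,u_K)$,
\[
u^\tau\nabla^2\mathcal L(\beta^*)u=2\sum_i\E\Big[(u_i^\tau\phi)^2\prod_{l\ne i}\big((\beta_i^*-\beta_l^*)^\tau\phi\big)^2;z=i\Big]\ge2c\|u\|^2 .
\]
The bound on the third derivatives extends this, with $c$ in place of $2c$, to a ball of constant radius $\varepsilon_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Cut a round of length $n\ge d$ into blocks of length $\lceil C\log n\rceil+L$. Keep one sample from each block, chosen privately and uniformly from its last $L$ steps. Given the past at the start of the block, each label has probability at least $\alpha$ in the kept sample. The conditional law of its regressor is at total variation distance $\epsilon$ from $\nu$, where $\E\epsilon\le n^{-5}$.

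Define an ideal conditional law of $(\phi,z)$ as follows. If $\epsilon\le\alpha/2$, replace the law of $\phi$ by $\nu$ and keep the conditional law of $z$ given $\phi$. Otherwise, take $\phi\sim\nu$ and an independent uniform label. Under the ideal law each label has probability at least $\alpha/2$.

Couple the two laws maximally in each block, and use the same noise. The conditional probability of a mismatch is at most $2\epsilon/\alpha$. So the kept and the ideal samples agree throughout the round, except with probability $Cn^{-4}$. If $\nu$ is Gaussian, the ideal samples satisfy Assumptions \ref{a1}--\ref{a4} with $\alpha/2$ in place of $\alpha$. Subsampling costs only a factor $O(\log n)$.

Otherwise, multiply each kept pair $(\phi,y)$ by $\varrho/\|\phi\|$, where $\varrho$ is the length of an independent $\N(0,I_d)$ vector. By rotation invariance, the ideal regressor becomes $\N(0,I_d)$. The noise is conditionally Gaussian, with the known variance $\sigma^2\varrho^2/\|\phi\|^2\le L^2\sigma^2\varrho^2/d$. Use this variance in the operation $\sharp$. Then (\ref{sharp}) holds conditionally, and the noise has conditional $p$-th moment at most $(Cp)^p$. The proof of Theorem \ref{t1} uses no other property of the noise.
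\end{IEEEproof}

\end{document}
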